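# One Square Is Enough: A Short Proof of the On-Policy Comparison for Noisy Expert Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner that sees only a noisy expert must infer, from corrupted labels, how far its trajectories are from those of the clean expert. Sriraman, Liu, Hsu, and Block showed that labels collected on the learner's own rollouts suffice: the Hellinger distance between noisy *augmented* trajectories controls the distance between clean trajectories. The loss is independent of the horizon under a domination condition and polynomial in it otherwise. Their proof rests on a delicate scalar inequality, and a later proof by Lee, Gil, and Kang uses harmonic means and stopping. Both need further lemmas to carry the noise along a trajectory. We give a shorter, self-contained proof of the full theorem. We clip the square-root likelihood ratio at 2, expand one square, and sum over time with the noisy label affinities as weights.

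## 1 Introduction

Imitation learning (IL) trains a policy from the actions of an expert. In *offline* IL the learner receives the expert's trajectories. In *online* IL, which includes DAgger [1] and on-policy distillation [2], the learner acts and the expert labels the states it reaches. For a clean, realizable expert, offline data already give horizon-free guarantees [3].

Sriraman et al. [4] showed that noise changes this. If each expert action is corrupted with probability $\eta$, offline learning can require a number of trajectories exponential in the horizon $H$, while online learning does not. The central theorem of their paper explains why on-policy feedback helps.

**Theorem 1** (Informal version of Theorem 2; due to [4]). *Roll out a policy $\hat\pi$ and label the visited states with either the noisy expert or the noisy version of $\hat\pi$. Suppose the two labeled trajectories are at squared Hellinger distance $\Delta$. Then the trajectories of $\hat\pi$ and the clean expert are at squared Hellinger distance $O(\sqrt{H\Delta}/(1-\eta))$. If the noise is $\kappa$-dominated, the distance is $O((1+\eta\kappa)\Delta/(1-\eta)^2)$.*

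This theorem justifies the distillation objective of [4], and it has by far the hardest proof in that paper. The proof is a backward induction through the function $(3x-2)_+^{3/2}$. Closing the induction takes a variational problem, a case analysis, and the sign of a polynomial of degree 16. Lee, Gil, and Kang [5] recently obtained the noiseless case more simply, by tracking a harmonic mean of reach probabilities up to a stopping time. In both works, two more trajectory-level estimates then introduce the noise. This leaves a natural question: *can the clean distance be compared with the noisy one directly, by an elementary calculation?*

We show that it can, using two observations.

1. If $Y_h$ is the square-root likelihood ratio, clipped at 2 after each step, then $(2-Y_h)^2$ grows in expectation by at most eight times the one-step squared Hellinger distance. To see this, expand the square.
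2. This estimate can be multiplied by any decreasing weights that are known before the action is drawn. If the weights are the affinities of the *noisy* labels, the resulting sum telescopes to at most $\Delta$.

Section 2 fixes notation and Section 3 states the results. Section 4 records a short proof of the companion offline comparison, and Section 5 discusses earlier work. The complete proof of the main theorem is in Appendices A and B. It uses no outside result other than the Cauchy–Schwarz inequality.

## 2 Formal Problem Setup and Preliminaries

We use the model of [4]. A Markov decision process has horizon $H$, a measurable state space, a countable action set, an initial state law, and transition kernels. A policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$, and $\mathbb P^\pi$ is the law of $(s_1,a_1,\dots,s_H,a_H)$. For uncountable action sets, replace probabilities by densities and sums by integrals throughout.

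Given a corruption policy $\nu$ and a level $\eta\in[0,1)$, the noisy version of $\pi$ is $\pi_\eta=(1-\eta)\pi+\eta\nu$.

**Definition 1** (Hellinger Distance). For laws $P,Q$ with densities $p,q$,
$$\mathrm D_{\mathrm H^2}(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$
The last integral is called the *affinity*.

**Definition 2** (Augmented Trajectories). $\mathbb P^{\pi,\pi'}$ is the law of $(s_1,a_1',\dots,s_H,a_H')$, where the states come from a rollout of $\pi$ and, given the states, the labels $a_h'\sim\pi_h'(\cdot\mid s_h)$ are independent.

**Definition 3** ($\kappa$-Domination). Policies $\pi,\pi'$ *$\kappa$-dominate* $\nu$ if $\nu_h(a\mid s)\le\kappa\,(\pi_h(a\mid s)+\pi_h'(a\mid s))$ whenever $\pi_h(a\mid s)+\pi_h'(a\mid s)>0$.

Fix arbitrary policies $\pi^\star$ and $\hat\pi$. We wish to compare
$$D=\mathrm D_{\mathrm H^2}\big(\mathbb P^{\pi^\star},\mathbb P^{\hat\pi}\big)\qquad\text{and}\qquad \Delta=\mathrm D_{\mathrm H^2}\big(\mathbb P^{\hat\pi,\pi^\star_\eta},\mathbb P^{\hat\pi,\hat\pi_\eta}\big).$$
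All expectations are over a rollout of $\hat\pi$. Along this rollout, the clean and noisy one-step distances are
$$d_h=\mathrm D_{\mathrm H^2}\big(\pi^\star_h(\cdot\mid s_h),\hat\pi_h(\cdot\mid s_h)\big),\qquad e_h=\mathrm D_{\mathrm H^2}\big(\pi^\star_{\eta,h}(\cdot\mid s_h),\hat\pi_{\eta,h}(\cdot\mid s_h)\big).$$
We also write
$$R_h=\sqrt{\frac{\pi^\star_h(a_h\mid s_h)}{\hat\pi_h(a_h\mid s_h)}},\qquad Z_h=R_1\cdots R_h,\qquad Z_0=1,$$
where the denominator is almost surely positive. Definition 1 gives
$$D=1-\mathbb E[Z_H]\qquad\text{and}\qquad \Delta=1-\mathbb E\prod_{h=1}^H(1-e_h). \tag{1}$$
The first identity holds because the initial law and the transitions cancel in the likelihood ratio. The second holds because the two augmented laws have the same state marginal and, given the states, are products whose factors have affinities $1-e_h$.

## 3 Clipping Gives a Direct Comparison

The following is Theorem 7 of [4], with the same hypotheses and with explicit constants.

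**Theorem 2.** *Let $0\le\eta<1$. If $\pi^\star,\hat\pi$ $\kappa$-dominate $\nu$, then*
$$D\le 16\cdot\frac{1+\eta\kappa}{(1-\eta)^2}\cdot\Delta.$$
*For arbitrary $\nu$,*
$$D\le\frac{8}{1-\eta}\cdot\sqrt{H\Delta}.$$

We derive both bounds in Appendix B from one inequality, which makes no reference to noise.

**Lemma 1** (Weighted Chain Rule). *Let $1=G_0\ge G_1\ge\dots\ge G_H\ge0$, where $G_h$ is a function of $(s_1,a_1,\dots,s_h)$. Then*
$$D\le\frac32\,\mathbb E[1-G_H]+4\,\mathbb E\sum_{h=1}^HG_hd_h.$$

To see the idea, note that $\mathbb E[Z_h]$ falls by $\mathbb E[Z_{h-1}d_h]$ at step $h$. The obstacle is that $Z_{h-1}$ is unbounded. Clipping at 2 bounds it, but lowers its mean by an amount that we would then have to estimate. We therefore track the *squared distance to 2* instead of the mean. Clipping can only decrease this distance, and its expectation involves only the first two moments of $R_h$, both of which we control.

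Taking $G_h=\prod_{j\le h}(1-e_j)$ yields Theorem 2. Taking $G_h\equiv1$ yields the known approximate chain rule $D\le4\,\mathbb E\sum_hd_h$, so that rule is a consequence of our argument and not an input to it. We also recover the KL bound behind the distillation objective [4, Corollary 1].

**Corollary 1.** *Theorem 2 remains true when $\Delta$ is replaced by the KL divergence between $\mathbb P^{\hat\pi,\pi^\star_\eta}$ and $\mathbb P^{\hat\pi,\hat\pi_\eta}$, in either direction.*

## 4 The Offline Comparison

For contrast, offline data control only $D_\eta=\mathrm D_{\mathrm H^2}(\mathbb P^{\pi^\star_\eta},\mathbb P^{\hat\pi_\eta})$. Theorem 6 of [4] compares $D$ with $D_\eta$ by two backward inductions. In the present notation, one telescoping sum replaces both. This is not needed for Theorem 2.

**Proposition 1.** *If $\pi^\star,\hat\pi$ $\kappa$-dominate $\nu$, then $D\le4(1+\eta\kappa)(1-\eta)^{-H-1}D_\eta$. For arbitrary $\nu$ and $0<\eta<1$,*
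$$D\le\sqrt{2\cdot\frac{(1-\eta)^{-H}-1}{\eta(1-\eta)}\cdot D_\eta}.$$

The proof is in Appendix C.

## 5 Discussion

Table 1 compares the three proofs of Theorem 2. All three use an elementary estimate for noise at a single state. Ours is Lemma 2, which is due to [4] and is reproved below. The proofs differ in how they pass from single states to trajectories.

| | Sriraman et al. [4] | Lee et al. [5] | This paper |
|---|---|---|---|
| Quantity tracked | Suffix affinities, through $(3x-2)_+^{3/2}$ | Harmonic mean of reach probabilities | $(2-Y_h)^2$ |
| One-step estimate | Variational inequality (their Lemma 7) | Rational identity and Cauchy–Schwarz | Expanding a square |
| Combining the steps | Backward induction (their Lemma 4) | Stopping at a threshold, with separate bounds before and after | One weighted sum |
| Noise along a trajectory | Two product inequalities (their Lemmas 5 and 6) | Two further comparisons (their Lemma 8) | The same sum |

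*Table 1: Ingredients of the proofs of Theorem 2.*

### 5.1 Limitations

Our contribution is the proof; the theorem belongs to [4]. We do not revisit the algorithms and lower bounds of that paper. Those that rely on the comparison can use Theorem 2 and Corollary 1 unchanged. The theorem is stated in [4] up to universal constants, and we have not optimized ours. When $\eta=0$, so that $e_h=d_h$, our argument gives $D\le\frac{11}2\Delta$, compared with the constants $\frac92$ in [4] and $6$ in [5].

### 5.2 Related Work

**Noisy Expert Feedback.** The closest argument is Proposition 5 of Lee et al. [5]. It is a more general inequality for three policies, which they use to determine the optimal online sample complexity. Their equation (8) specializes it to two policies, and their Lemmas 7 and 8 then give Theorem 2 up to constants. Their proof, like ours, follows a bounded function of the likelihood ratio. Averaging their stopping threshold also produces decreasing weights, namely $\exp(-\sum_{j\le h}d_j)$. Our proof differs in using the clipped square, and in inserting weights built directly from the noisy distances. The second choice means that the clean augmented distance, an intermediate quantity in both earlier proofs, never appears.

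**Hellinger Chain Rules.** Bounds on the distance between two processes in terms of conditional Hellinger distances are classical; see Kabanov, Liptser, and Shiryaev [6] and Dzhaparidze and Valkeila [7]. Lee et al. credit [7] for related forms of their harmonic-mean and stopping estimates. Foster et al. [8, Lemma D.2] derive the unweighted chain rule with constant 7 from a theorem of Jayram [9]. The constant 4 is also known: Hu and Ghuge [10, Lemma 1.5] state it with attribution to Wu.

**Clipping.** Clipping likelihood ratios is a standard device, and Liu, Wei, and Zimmert [11] apply it to prefix importance weights in distillation. The pattern of projecting, expanding a squared distance, and telescoping is familiar from the analysis of projected gradient descent [12].

### 5.3 Future Directions

We do not know whether a quadratic potential gives an equally short proof of the three-policy inequality of [5]. It would also be interesting to find the best constant in Theorem 2 when $\eta=0$.

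## A Technical Tools

We need one fact about noise at a single state. It combines Lemmas 2 and 3 of [4], and we include a proof along the same lines.

**Lemma 2.** *For arbitrary $\nu$, we have $d_h\le\sqrt{2e_h}/(1-\eta)$. Under $\kappa$-domination,*
$$d_h\le Le_h,\qquad\text{where}\quad L=\frac{2(1-\eta+2\eta\kappa)}{(1-\eta)^2}.$$

*Proof.* Let $p,q$ be the probabilities that $\pi^\star,\hat\pi$ give to an action at $s_h$, and let $p_\eta,q_\eta$ be their noisy versions. Then
$$(1-\eta)^2(p-q)^2=(p_\eta-q_\eta)^2\le2(p_\eta+q_\eta)\big(\sqrt{p_\eta}-\sqrt{q_\eta}\big)^2. \tag{2}$$
Take square roots, sum over actions, and apply Cauchy–Schwarz to get $(1-\eta)\sum|p-q|\le\sqrt{4\cdot2e_h}$. The first claim follows because $2d_h=\sum(\sqrt p-\sqrt q)^2\le\sum|p-q|$.

Under domination, every action with $p+q>0$ satisfies $p_\eta+q_\eta\le(1-\eta+2\eta\kappa)(p+q)$. Also, $(p-q)^2\ge(p+q)(\sqrt p-\sqrt q)^2$. Insert both bounds into (2), divide by $p+q$, and sum over these actions to get the second claim. ∎

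## B Proofs from Section 3

### B.1 Proof of Lemma 1

Let $\mathbb E_h$ denote expectation conditional on $(s_1,a_1,\dots,s_h)$. By the definition of $R_h$,
$$\mathbb E_h[R_h]=1-d_h\qquad\text{and}\qquad\mathbb E_h[R_h^2]\le1.$$
Define
$$Y_0=1,\qquad Y_h=\min\{2,\,Y_{h-1}R_h\},\qquad V_h=(2-Y_h)^2.$$
Then $0\le Y_h\le\min\{2,Z_h\}$ and $V_h\le(2-Y_{h-1}R_h)^2$. Expanding this square gives
$$\mathbb E_h[V_h]\le4-4Y_{h-1}(1-d_h)+Y_{h-1}^2=V_{h-1}+4Y_{h-1}d_h\le V_{h-1}+8d_h.$$
The weight $G_h$ is fixed under $\mathbb E_h$ and lies in $[0,G_{h-1}]$. Hence $\mathbb E[G_hV_h]\le\mathbb E[G_{h-1}V_{h-1}]+8\,\mathbb E[G_hd_h]$. Summing over $h$ and using $G_0V_0=1$,
$$\mathbb E[G_HV_H]\le1+8\,\mathbb E\sum_{h=1}^HG_hd_h.$$
On the other hand, $V_H=3-2Y_H+(1-Y_H)^2\ge3-2Z_H$. Since $0\le G_H\le1$, this and (1) give
$$\mathbb E[G_HV_H]\ge3\,\mathbb E[G_H]-2\,\mathbb E[Z_H]=1+2D-3\,\mathbb E[1-G_H].$$
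Comparing the last two displays proves the lemma. ∎

### B.2 Proof of Theorem 2

Take $G_h=\prod_{j\le h}(1-e_j)$, which depends only on $s_1,\dots,s_h$. By (1), $\mathbb E[1-G_H]=\Delta$. Moreover, $G_he_h\le G_{h-1}e_h=G_{h-1}-G_h$. Lemma 1 and telescoping therefore give
$$D\le\frac32\Delta+4\,\mathbb E\sum_{h=1}^HG_hd_h\qquad\text{and}\qquad\mathbb E\sum_{h=1}^HG_he_h\le\Delta.$$
Under $\kappa$-domination, Lemma 2 yields
$$D\le\Big(\frac32+4L\Big)\Delta\le16\cdot\frac{1+\eta\kappa}{(1-\eta)^2}\cdot\Delta.$$
For arbitrary $\nu$, Cauchy–Schwarz and $\sum_hG_h\le H$ give $\mathbb E\sum_hG_h\sqrt{e_h}\le\sqrt{H\Delta}$. Lemma 2 and $\Delta\le1$ then yield
$$D\le\frac32\Delta+\frac{4\sqrt2}{1-\eta}\sqrt{H\Delta}\le\frac8{1-\eta}\sqrt{H\Delta}.\qquad∎$$

### B.3 Proof of Corollary 1

Since $1-\sqrt x\le-\frac12\log x$, any two laws satisfy
$$\mathrm D_{\mathrm H^2}(P,Q)=\int_{\{p>0\}}p\,\big(1-\sqrt{q/p}\big)\le\tfrac12\mathrm D_{\mathrm{KL}}(P\,\|\,Q).$$
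The left side is symmetric, so $\Delta$ is at most either KL divergence. ∎

## C Proofs from Section 4

*Proof of Proposition 1.* Since $\mathbb E[Z_h]=\mathbb E[Z_{h-1}(1-d_h)]$, we have $\mathbb E[Z_h]\le1$ and
$$D=\sum_{h=1}^H\mathbb E[Z_{h-1}d_h]=\sum_{h=1}^H\int d_h\prod_{j<h}\sqrt{\pi^\star_j(a_j\mid s_j)\,\hat\pi_j(a_j\mid s_j)}\;\mathrm d\lambda_h.$$
Here $\lambda_h$ is the measure on prefixes $(s_1,a_1,\dots,s_h)$ formed from the initial law, the transitions, and counting measure on actions. It does not depend on the policies.

Apply the same identity to $\pi^\star_\eta$ and $\hat\pi_\eta$. Because $\pi_\eta\ge(1-\eta)\pi$ for every policy $\pi$,
$$D_\eta\ge\sum_{h=1}^H(1-\eta)^{h-1}\,\mathbb E[Z_{h-1}e_h].$$
Under domination, Lemma 2 now gives $D\le L(1-\eta)^{1-H}D_\eta$, which implies the first claim. In general, Lemma 2 and Cauchy–Schwarz give
$$D\le\frac{\sqrt2}{1-\eta}\sum_{h=1}^H\mathbb E\big[Z_{h-1}\sqrt{e_h}\big]\le\frac{\sqrt2}{1-\eta}\Big(\sum_{h=1}^H(1-\eta)^{1-h}\Big)^{1/2}\sqrt{D_\eta}.$$
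The geometric sum equals $(1-\eta)\big((1-\eta)^{-H}-1\big)/\eta$, which proves the second claim. ∎
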